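# Exact Stochastic Proximal Langevin Algorithm: Random Step Sizes and Bias-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Proximal Langevin Algorithm (SPLA) of Salim, Kovalev and Richtárik alternates Gaussian steps with proximal steps on random terms of a convex potential. With a constant step size it is biased. We show that, when each term depends on one linear form, randomizing the two step sizes removes the bias entirely. The resulting chain leaves the target exactly invariant, uses no function values and no Metropolis filter, and inspects at most four terms per proximal step on average. It satisfies the entropy dissipation inequality of the Langevin diffusion with no error term. This gives linear rates, with costs that improve polynomially on known high-accuracy bounds when the linear forms are incoherent or sparse. General convex terms are handled by cutting them along coordinate lines. Splitting is essential: we exhibit a potential for which the split method is exact, but no step size rule for the full proximity operator is.

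## 1 Introduction

Many Bayesian posteriors have a potential made of a large number of simple nonsmooth terms. This leads to the problem

$$\text{Sample from}\quad \mu^\star(x)\propto e^{-U(x)},\qquad U(x)=\int g(x,s)\,m(ds),\tag{1}$$

where each $g(\cdot,s):\mathbb R^d\to\mathbb R$ is convex. The finite measure $m$ is a data distribution in online problems and a counting measure for finite sums.

Salim, Kovalev and Richtárik [19] proposed SPLA for this problem. In its basic form, with $m$ a probability and $\xi^k\sim m$, it reads

$$x^{k+1}=\operatorname{prox}_{\eta^k g(\cdot,\xi^k)}(y^k),\qquad y^{k+1}=x^{k+1}+\sqrt{2\tau^k}\,W^k,\tag{2}$$

where $W^k$ is standard Gaussian and $\eta^k=\tau^k=\gamma$. Their bounds on the KL divergence and the squared Wasserstein distance stall at a level $\mathcal O(\gamma)$. This looks like the unavoidable price of seeing one term at a time and of splitting the heat flow from the drift [22].

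However, the two step sizes in (2) need not be equal or deterministic. We ask:

> Can $\eta^k$ and $\tau^k$ be drawn at random, looking at only a few terms of $U$, so that (2) leaves $\mu^\star$ exactly invariant?

## 2 Contributions

⋄ **An exact version of SPLA.** The answer is yes for *ridge* terms $g(x,s)=\varphi_s(\langle a_s,x\rangle)$. This class contains absolute deviation, hinge and logistic losses, the generalized lasso, and graph total variation. We take $\tau^k$ exponential with mean $\gamma$. To choose $\eta^k$, we follow the proximal path of the selected term and let randomly chosen terms stop it. We call the method *Exact SPLA*.

*Remarks:* Recent analyses of unadjusted proximal Langevin methods [23] sharpen the bias but keep a polynomial dependence on the accuracy. The trapezoidal scheme is exact for Gaussians [22]. Random step sizes have been studied inside Metropolis chains [13], where exactness comes from the filter.

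The closest constructions are the following. Brownian motion reset to the origin at Poisson times has a Laplace stationary law [10]. The Restore sampler [21, 16] extends resetting to smooth targets by regenerating from a fixed law, at a rate involving $\Delta\mu^\star/\mu^\star$ and density values. Our jumps are local and need neither. We borrow Poisson thinning [15] with subsampled gradients from piecewise deterministic samplers [2, 5] and from ScaLE [18], which applies it to killed Brownian motion. To our knowledge, the stopping rule and the identity behind it (Lemma 7) are new.

⋄ **Theory.** Theorem 1 gives

$$\mathrm{KL}(\mu_{y^{k+1}}\,|\,\mu^\star)+\gamma\,\mathrm{FI}(\mu_{y^{k+1}}\,|\,\mu^\star)\le \mathrm{KL}(\mu_{y^k}\,|\,\mu^\star),$$

where FI is the relative Fisher information, and the analogous inequality for $\chi^2$. Table 1 lists the consequences.

| Potential | Proximal steps to reach error $\varepsilon$ | Error | Result |
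|---|---|---|---|
| $\sum_i\varphi_i(\langle a_i,x\rangle)$ | $(1+\Gamma C_P)\log(\chi_0^2/\varepsilon)$ | $\chi^2$ | Cor. 2 |
| $\frac{\Vert x-Y\Vert^2}{2\sigma^2}+\sum_i\varphi_i(\langle a_i,x\rangle)$ | $\mathcal O\big((d+\sigma^2S)\log(2+\sigma^2S/\varepsilon)\big)$ | KL | Cor. 4 |

Table 1: The $\varphi_i$ are convex and 1-Lipschitz, $C_P$ is the Poincaré constant, $\Gamma=\sum_{i,j}|\langle a_i,a_j\rangle|$ and $S=\sum_v(\sum_i|a_{iv}|)^2$.

*Remarks:* The best stochastic-oracle bounds we know of use the proximal sampler. With $\Lambda=\sum_i\|a_i\|$, Chen, Chewi, Daskalakis and Rakhlin [6, Theorem 3.4] obtain the first row, in total variation and up to further logarithms, with $\Lambda^2$ in place of $\Gamma$. Always $\Gamma\le\Lambda^2$. For $n$ independent uniform unit vectors, $\Lambda^2=n^2$ while $\mathbb E\Gamma\le n+n^2/\sqrt d$. The second row is compared with [12, 11] in Section 5.2. Those methods are black-box and approximately invariant, whereas ours uses the structure of the terms. We claim no gain over accelerated methods for smooth potentials [7].

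⋄ **Necessity.** At a kink of $U$, no deterministic Gaussian step can be exact. An exponential one can be exact if and only if $\gamma\le \operatorname{Lip}(U)^{-2}$ (Proposition 5). Even then, randomizing the step size of the *full* proximity operator cannot work in general (Proposition 6). So splitting, which [19] introduced to make iterations cheap, is also what allows them to be exact.

⋄ **Online setting.** If $m$ is a probability, the $\varphi_s$ are 1-Lipschitz and $\|a_s\|\le B$, the method runs on an i.i.d. stream with $\gamma=1/(2B^2)$. It reads at most four data points per iteration on average.

## 3 Technical Preliminaries

Throughout, $U:\mathbb R^d\to\mathbb R$ is convex and $e^{-U}$ is integrable. We write $\pi$ for the density of $\mu^\star$ and $\mu_y$ for the law of $y$. We identify absolutely continuous measures with their densities. All functions are jointly measurable.

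### 3.1 Splitting along lines

**Assumption 1 (Directions and slopes).** There are vectors $a_s\neq0$ and scalars $p(x,s)$ such that:

- $t\mapsto p(x+ta_s,s)$ is nondecreasing;
- $x\mapsto\int|p(x,s)|\,\|a_s\|\,m(ds)$ is locally bounded;
- $\nabla U(x):=\int p(x,s)\,a_s\,m(ds)$ belongs to $\partial U(x)$ for every $x$.

For ridge terms, take $p(x,s)=\varphi_s'(\langle a_s,x\rangle)$, where $\varphi_s'$ is the least-norm subgradient. For general convex terms, use pairs $s=(\xi,v)$ with $v\in\{1,\dots,d\}$. Set $a_s=e_v$, and let $p(x,s)$ be the $v$-th coordinate of a subgradient of $g(\cdot,\xi)$ at $x$.

**Assumption 2 (Bounded tests).** Given $(x,s)$, we can draw a random variable $D(x,s)$ with

$$\mathbb E D(x,s)=\langle a_s,\nabla U(x)\rangle,\qquad |D(x,s)|\le M(x,s).$$

For each $s$, the known function $M(\cdot,s)$ is continuous and bounded below by a positive constant.

We call such a draw a *test*. In the online setting, $D=p(x,\xi')\langle a_s,a_{\xi'}\rangle$ for a fresh data point $\xi'$, and $M=B^2$. Assumption 2 is stronger than the second moment conditions of [19]. For gradient oracles, second moments alone do not allow linear rates [6, Proposition 4.1].

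**Assumption 3 (Clock).** We know a continuous function $r>0$ with $\int r\,d\mu^\star<\infty$ and

$$r(x)\ge 2\int M(x,s)\,|p(x,s)|\,m(ds).$$

### 3.2 Divergences and functional inequalities

Let $\Phi(h)=h\log h-h+1$ or $\Phi(h)=(h-1)^2$. For finite measures $A\ll B$, set $\mathcal D(A|B)=\int\Phi(dA/dB)\,dB$. On probability measures this is KL or $\chi^2$. The map $\mathcal D$ is jointly convex and 1-homogeneous. It does not increase when one Markov kernel is applied to both arguments (data processing).

Let $\Theta(h)=2\sqrt h$ or $\sqrt2\,h$ respectively, so that $\Theta'^2=\Phi''$. For $\nu=h\pi$, set

$$\mathcal I(\nu)=\int\|\nabla\Theta(h)\|^2\,d\mu^\star,$$

with $\mathcal I(\nu)=\infty$ if $\Theta(h)\notin H^1_{\rm loc}$. In the KL case, $\mathcal I$ is FI.

Every log-concave law satisfies $\operatorname{Var}_{\mu^\star}(h)\le C_P\int\|\nabla h\|^2d\mu^\star$ with $C_P<\infty$ [3]. If $U$ is $\alpha$-strongly convex, then [4]

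$$\tfrac\alpha2W^2(\nu,\mu^\star)\le\mathrm{KL}(\nu|\mu^\star)\le\tfrac1{2\alpha}\mathrm{FI}(\nu|\mu^\star),\tag{3}$$

where $W$ is the Wasserstein distance of order 2.

## 4 The Exact SPLA Algorithm and its Convergence Rates

### 4.1 The algorithm

**Algorithm 1: Proximal step with a random step size** (Markov kernel $J$, input $y$)

1. Draw $s$ from the subprobability $2M(y,s)|p(y,s)|\,m(ds)/r(y)$. With the remaining probability, return $y$.
2. Set $\kappa=\operatorname{sign}p(y,s)$ and $z_t=y-t\kappa a_s$.
3. Draw $\zeta$ uniform on $(0,1)$. Set $T_1=\inf\{t\ge0:\kappa\,p(z_t,s)\le\zeta|p(y,s)|\}$.
4. At the successive points $t$ of a Poisson process of intensity $3M(z_t,s)$, run a test and mark $t$ with probability
$$\frac13\Big(2-\kappa\frac{D(z_t,s)}{M(z_t,s)}\Big).$$
Let $T_2$ be the first marked point.
5. Return $z_T$, where $T=\min(T_1,T_2)$.

Step 3 is a scalar problem for one term. For an absolute value or a hinge, $T_1$ is the time needed to reach the kink. In Step 4, a tested term is more likely to stop the move if the move increases it.

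For ridge terms, the output is a proximal step. Indeed, suppose $T>0$ and let $q=\lim_{t\uparrow T}\kappa p(z_t,s)$. Then $q\ge\zeta|p(y,s)|>0$ and $\kappa qa_s\in\partial g(z_T,s)$. Hence

$$z_T=\operatorname{prox}_{\eta g(\cdot,s)}(y),\qquad \eta=T/q.$$

For general terms, the same holds with $g$ restricted to the coordinate line through $y$.

**Algorithm 2: Exact SPLA.** For $k=0,1,\dots$, draw an independent exponential variable $\tau^k$ with mean $\gamma$.

- **Constant clock**, when $r\equiv1/\gamma$. Draw $x^{k+1}\sim J(y^k,\cdot)$ and set $y^{k+1}=x^{k+1}+\sqrt{2\tau^k}W^k$.
- **Variable clock**, for any $r$ and any $\gamma>0$. Start a Brownian motion $X$ with generator $\Delta$ at $y^k$. At rate $r(X_t)$, apply $J$ to the current position. Set $y^{k+1}=X_{\tau^k}$.

The first variant is (2). The second handles unbounded gradients, as in the strongly convex case. Appendix D simulates it without discretization for the quadratic clock that we use.

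### 4.2 Main theorem

**Theorem 1.** Let Assumptions 1–3 hold and let $y^0$ have a density. Both variants of Algorithm 2 have the following properties.

1. Every iteration terminates almost surely, and $\mu^\star$ is invariant for $(y^k)$.
2. For both KL and $\chi^2$,
$$\mathcal D(\mu_{y^{k+1}}|\mu^\star)+\gamma\,\mathcal I(\mu_{y^{k+1}})\le\mathcal D(\mu_{y^k}|\mu^\star).\tag{4}$$
3. Iteration $k$ makes $\gamma\,\mathbb E\,r(y^{k+1})$ calls to Algorithm 1 on average. Each call uses at most three tests on average.

*Proof.* We give the outline here and the details in Appendices A and B. Steps 3 and 4 are designed so that, under $\mu^\star$, the moves of term $s$ carry the mass current $-\pi\,p(\cdot,s)a_s$. Summing over $s$ gives the current $-\pi\nabla U=\nabla\pi$, that is,

$$(r\pi)J=r\pi-\Delta\pi.\tag{5}$$

With a constant clock, this says $\pi J=(1-\gamma\Delta)\pi$. A Gaussian step with exponential variance acts on densities as $(1-\gamma\Delta)^{-1}$, so it restores $\pi$. It is also an implicit Euler step for the heat equation, and we show that it dissipates $\gamma\mathcal I$. By data processing, $J$ cannot increase the divergence. ∎

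### 4.3 Link with the Langevin diffusion

Along the Langevin diffusion, $\frac{d}{dt}\mathcal D=-\mathcal I$ [1]. Inequality (4) is the implicit discretization of this identity.

Our proof never compares the two processes. The jumps reproduce the current of the drift $-\nabla U$ at equilibrium, and away from equilibrium data processing controls them. This is why (4) has no variance or discretization term. Convexity of the terms plays a new role here: it makes the ratio of slopes in Step 3 a survival probability.

### 4.4 Explicit convergence rates for convex and strongly convex $U$

**Corollary 2 (Convex $U$).** In the setting of Theorem 1, with $\chi_0^2=\chi^2(\mu_{y^0}|\mu^\star)$,

$$\chi^2(\mu_{y^k}|\mu^\star)\le(1+2\gamma/C_P)^{-k}\chi_0^2.$$

In particular, let $U=\sum_{i=1}^n\varphi_i(\langle a_i,\cdot\rangle)$ with convex 1-Lipschitz $\varphi_i$. Suppose that numbers $c_{ij}\ge|\langle a_i,a_j\rangle|$ have been precomputed, and set $\Gamma=\sum_{i,j}c_{ij}$. Then the constant clock applies with $\gamma=1/(2\Gamma)$, and

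$$k\ge(1+\Gamma C_P)\log(\chi^2_0/\varepsilon)$$

implies $\chi^2(\mu_{y^k}|\mu^\star)\le\varepsilon$. Each iteration inspects at most four terms on average.

**Corollary 3 (Strongly convex $U$).** In the setting of Theorem 1, if $U$ is $\alpha$-strongly convex, then

$$\tfrac\alpha2W^2(\mu_{y^k},\mu^\star)\le\mathrm{KL}(\mu_{y^k}|\mu^\star)\le(1+2\alpha\gamma)^{-k}\,\mathrm{KL}(\mu_{y^0}|\mu^\star).$$

**Corollary 4 (Quadratic plus Lipschitz).** Let $U(x)=\|x-Y\|^2/(2\sigma^2)+G(x)$. Let $c_1,\dots,c_d>0$ and $S=\sum_vc_v^2$. Assume one of the following:

- (a) $G=\sum_i\varphi_i(\langle a_i,\cdot\rangle)$, with convex 1-Lipschitz $\varphi_i$ and $\sum_i|a_{iv}|\le c_v$;
- (b) $G=\mathbb E\,g(\cdot,\xi)$, with convex $g(\cdot,\xi)$ whose subgradients have $v$-th coordinate bounded by $c_v$.

Run the variable clock with $\gamma=\sigma^2$, $y^0\sim N(Y,\sigma^2I)$ and $r(x)=4S+4\|x-Y\|^2/\sigma^4$. Then

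$$\mathrm{KL}(\mu_{y^k}|\mu^\star)\le 3^{-k}\sigma^2S/2,$$

and each iteration makes at most $8d+36\sigma^2S$ calls to Algorithm 1 on average.

In case (a), suppose that each $a_i$ has at most $\ell$ nonzero entries. After linear-time preprocessing, an iteration then takes $\mathcal O\big((d+\sigma^2S)\,\ell\log(2d)\big)$ expected operations.

Here real arithmetic, elementary functions, scalar random draws, evaluating $\varphi_i'$ and solving the scalar problem in Step 3 each count as one operation.

### 4.5 Necessity of randomization and splitting

**Proposition 5 (The Gaussian step).** Let $W$ be standard Gaussian and let $\tau\geq 0$ be independent of $W$. Say that $\tau$ is *admissible* if $X+\sqrt{2\tau}W\sim\mu^\star$ for some $X$ independent of $(\tau,W)$.

1. If $U$ is not $C^\infty$, no $\tau$ bounded away from zero is admissible.
2. An exponential $\tau$ with mean $\gamma$ is admissible if and only if $\gamma\operatorname{Lip}(U)^2\le1$.

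**Proposition 6 (The full proximity operator).** On $\mathbb R^2$, let

$$U(x)=|x_1|+\sqrt{1+x_1^2}+|x_2|.$$

Let $J$ be any Markov kernel with $J(y,\cdot)$ carried by $\{\operatorname{prox}_{\eta U}(y):0\le\eta\le\infty\}$. Then, for every $\gamma>0$, the constant-clock iteration built on $J$ fails to preserve $\mu^\star$.

This $U$ is a sum of two Lipschitz ridge terms, so the split method preserves $\mu^\star$ exactly.

## 5 Examples

Both examples are analytical, and we report no simulations.

### 5.1 A case with a ground truth

Let $U(x)=|x|$, the first target considered in [19], taken as a single term. For $\gamma\le1/2$, choose $M=1/(2\gamma)$. Algorithm 1 is then soft thresholding at an exponential level with mean $\gamma/(1-\gamma)$.

Exactness can be checked by hand. Let $y^k$ be standard Laplace. By lack of memory, $x^{k+1}$ is zero with probability $\gamma$ and standard Laplace otherwise. So $y^{k+1}$ has characteristic function

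$$\Big(\gamma+\frac{1-\gamma}{1+\omega^2}\Big)\frac1{1+\gamma\omega^2}=\frac1{1+\omega^2}.$$

This computation remains valid up to $\gamma=1$, the limit in Proposition 5. There the threshold is infinite and we recover resetting [10].

### 5.2 Application to Trend Filtering on Graphs

On a graph with $d$ vertices, none isolated, and edge set $E$, consider the potential [20, 19]

$$U(x)=\frac{\|x-Y\|^2}{2\sigma^2}+G(x),\qquad G(x)=\lambda\sum_{\{v,w\}\in E}|x_v-x_w|.$$

Corollary 4 applies with $\ell=2$ and $S=\lambda^2\sum_v\deg(v)^2$. Every proximal step changes one or two coordinates.

For comparison, the bound of [19] for $W^2\le\sigma^2\varepsilon$ is $\tilde{\mathcal O}((d+\sigma^2\lambda^2|E|^2)/\varepsilon)$ iterations, each of which updates all coordinates. The Lipschitz proximal samplers [12, 11] use $\tilde{\mathcal O}(\sigma^2\operatorname{Lip}(G)^2)$ evaluations of $G$.

Here $\operatorname{Lip}(G)^2\ge S/3$. Indeed, for $x$ uniform on $[-1,1]^d$ we have $\mathbb E[\partial_vG(x)\mid x_v]=\lambda\deg(v)x_v$, and Jensen's inequality gives the claim.

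For bounded degree and fixed $\sigma\lambda$, these two bounds amount to $\tilde{\mathcal O}(d^3/\varepsilon)$ and $\tilde{\mathcal O}(d^2)$ operations. Exact SPLA needs $\mathcal O(d\log d\,\log(d/\varepsilon))$, uniformly in $Y$.

# Appendix

## A Lemmas Needed for the Proof of the Main Theorem

**Lemma 7.** Identity (5) holds in the sense of distributions.

*Proof.* Fix $s$ and $\kappa\in\{-1,1\}$. Write

$$\theta=-\kappa a_s,\qquad q=(\kappa p(\cdot,s))_+,\qquad K=2M(\cdot,s).$$

By Assumption 1, $q$ is nonincreasing in the direction $\theta$. Let $q(y)>0$ and $z_t=y+t\theta$. For all $t$ outside a countable set,

$$\mathbb P(T_1>t)=q(z_t)/q(y).$$

The marked points form a Poisson process independent of $T_1$. Its intensity is $K(z_t)+\langle\theta,\nabla U(z_t)\rangle$. Since $\nabla U$ is a subgradient everywhere, the second term equals $\frac d{dt}U(z_t)$ for almost every $t$. Therefore

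$$\mathbb P(T_2>t)=\frac{\pi(z_t)}{\pi(y)}\exp\Big(-\int_0^tK(z_u)\,du\Big).$$

The intensity is at least $M(z_t,s)$, so $T_2<\infty$ almost surely. Multiplying the two probabilities and writing $z=y+t\theta$ gives, for almost every $t$,

$$\pi(y)q(y)\,\mathbb P(T>t)=\pi(z)q(z)\exp\Big(-\int_0^tK(z-u\theta)\,du\Big).\tag{6}$$

If $q(y)=0$, then $q(z)=0$ by monotonicity, so (6) holds with both sides zero.

Let $f\in C_c^\infty$. We have $\mathbb Ef(z_T)-f(y)=\int_0^\infty\mathbb P(T>t)\langle\nabla f(z_t),\theta\rangle\,dt$. Use (6) and change variables from $y$ to $z$. The contribution of $(s,\kappa)$ to $\int(Jf-f)\,r\pi$ becomes

$$\int\pi(z)q(z)\langle\nabla f(z),\theta\rangle\left[\int_0^\infty K(z-t\theta)\,e^{-\int_0^tK(z-u\theta)du}\,dt\right]dz.$$

The bracket equals one, because $K$ is bounded below by a positive constant. Summing $q\theta$ over $\kappa$ gives $-p(\cdot,s)a_s$. Integrating over $s$ yields

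$$\int(Jf-f)\,r\pi=-\int\langle\nabla f,\nabla U\rangle\,\pi=-\int\pi\,\Delta f.$$

The same computation with absolute values is finite by Assumption 1, which justifies Fubini's theorem. ∎

In the next two lemmas, $R\ge1/\gamma$ is continuous and $\int R\,d\mu^\star<\infty$. A subscript $\delta$ denotes convolution with a nonnegative, smooth, compactly supported mollifier. We use cutoffs $\varrho_N=\varrho(\cdot/N)$, where $\varrho\in C_c^\infty$, $0\le\varrho\le1$ and $\varrho=1$ near zero. For smooth integrable $w$,

$$\int\varrho_N\,\Delta w=\int w\,\Delta\varrho_N\longrightarrow0.\tag{7}$$

Let $X$ be a Brownian motion with generator $\Delta$. For a finite measure $A$, define

$$QA=\int A(dx)\;\mathbb E_x\int_0^\infty e^{-\int_0^tR(X_u)du}\,\mathbf 1\{X_t\in\cdot\}\,dt.$$

**Lemma 8.** If $X_0\sim A$, the position at the first ring of a clock of rate $R(X_t)$ has law $R\cdot QA$. Moreover, $QA$ is the unique $w\in L^1(R\,dx)$ that solves $Rw-\Delta w=A$ in distributions.

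*Proof.* Given the path, the ring time has density $R(X_t)e^{-\int_0^tR(X_u)du}$. This proves the first claim. Since $X_t$ has a density for $t>0$, it also gives $QA\in L^1(R\,dx)$. Itô's formula for $e^{-\int_0^tR(X_u)du}f(X_t)$, with $f\in C_c^\infty$, gives the equation.

For uniqueness we use the argument of Kato's inequality [14]. Let $\Delta w=Rw$ with $w\in L^1(R\,dx)$, and set $\beta(u)=\sqrt{1+u^2}-1$. By convexity,

$$\Delta\beta(w_\delta)\ge\beta'(w_\delta)(Rw)_\delta.$$

By (7), $\int\beta'(w_\delta)(Rw)_\delta\le0$. As $\delta\to0$, we have $(Rw)_\delta\to Rw$ in $L^1$, and $\beta'(w_\delta)\to\beta'(w)$ boundedly almost everywhere. Hence $\int R\,w\,\beta'(w)\le0$, which forces $w=0$. ∎

The next lemma is a resolvent analogue of the dissipation of divergences under simultaneous heat flow used in [8].

**Lemma 9.** Let $\nu=h\pi$ with $0<c\le h\le C<\infty$. Suppose that $A=R\nu-\Delta\nu$ and $B=R\pi-\Delta\pi$ are finite nonnegative measures with $A\ll B$. Then

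$$\int R\,\Phi(h)\,d\mu^\star+\mathcal I(\nu)\le\mathcal D(A|B).$$

*Proof.* Set $H=\nu_\delta/\pi_\delta$, a smooth function with values in $[c,C]$. Let $\Psi(u)=\Phi(u)-u\Phi'(u)$. The tangent inequality for $\Phi$ at $H$ gives

$$B_\delta\,\Phi(A_\delta/B_\delta)\ge\Phi'(H)A_\delta+\Psi(H)B_\delta,$$

where both sides are zero if $B_\delta=0$. Expanding $\nu_\delta=H\pi_\delta$ gives

$$\Phi'(H)\Delta\nu_\delta+\Psi(H)\Delta\pi_\delta=\Delta\big(\pi_\delta\Phi(H)\big)-\pi_\delta\|\nabla\Theta(H)\|^2.$$

Substitute $A_\delta=(R\nu)_\delta-\Delta\nu_\delta$ and $B_\delta=(R\pi)_\delta-\Delta\pi_\delta$ in the tangent inequality. Integrate against $\varrho_N$ and let $N\to\infty$. By (7), Fatou's lemma and data processing,

$$\int\Big[\Phi'(H)(R\nu)_\delta+\Psi(H)(R\pi)_\delta\Big]+\int\pi_\delta\|\nabla\Theta(H)\|^2\le\mathcal D(A_\delta|B_\delta)\le\mathcal D(A|B).$$

Now let $\delta\to0$. Then $H\to h$ boundedly almost everywhere, while $(R\nu)_\delta$ and $(R\pi)_\delta$ converge in $L^1$. So the first integral tends to $\int R\,\Phi(h)\,d\mu^\star$.

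Also, $\pi_\delta\to\pi>0$ locally uniformly and $\Theta(H)\to\Theta(h)$ in $L^1_{\rm loc}$. By weak lower semicontinuity on each ball, the lower limit of the second integral is at least $\mathcal I(\nu)$. ∎

## B Proof of Theorem 1

We treat both variants together. Set $(b,J_0)=(0,J)$ for the constant clock and $(b,J_0)=(r,\mathrm{Id})$ for the variable clock. Let $R=1/\gamma+b$.

An iteration first applies $J_0$. It then runs Brownian motion until a clock of rate $R$ rings. At a ring it stops with probability $1/(\gamma R)$, and otherwise applies $J$ and continues. In both variants, Lemma 7 gives

$$B:=\gamma^{-1}\pi J_0+(b\pi)J=R\pi-\Delta\pi.$$

By Lemma 8, $\pi=QB$.

**Invariance and cost.** For an initial measure $\nu$, define

$$\nu_1=Q(\gamma^{-1}\nu J_0),\qquad\nu_{j+1}=Q\big((b\nu_j)J\big).$$

By Lemma 8 and induction, the position at the $j$-th ring, on the event that this ring is reached, has law $\gamma R\nu_j$. The part $\nu_j$ stops and the part $\gamma b\nu_j$ continues. Thus the output law is $\nu P:=\sum_j\nu_j$. The expected number of continuations is $\gamma\int b\,d(\nu P)$.

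Take $\nu=\pi$. The partial sums satisfy $\Sigma_0=0$ and

$$\Sigma_{j+1}=Q\big(\gamma^{-1}\pi J_0+(b\Sigma_j)J\big).$$

By induction, $\Sigma_j\le QB=\pi$, so $\pi P\le\pi$. The expected number of continuations is then at most $\gamma\int b\,d\mu^\star<\infty$. Hence the iteration terminates almost surely and $\pi P$ has mass one. It follows that $\pi P=\pi$.

Since $\pi>0$, termination holds from Lebesgue-almost every point. This proves claim 1. The count in claim 3 follows from the number of continuations for the variable clock, and equals one for the constant clock. Each test marks its point with probability at least $1/3$, which gives the rest of claim 3.

**Dissipation.** First let $\nu$ be a finite measure with $c\pi\le\nu\le C\pi$, where $c>0$. By invariance, $\nu'=\nu P=h'\pi$ obeys the same bounds. Summing the recursion for $\nu_j$ gives

$$\nu'=QA,\qquad A=\gamma^{-1}\nu J_0+(b\nu')J\le CB.$$

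By Lemma 8, $A=R\nu'-\Delta\nu'$. Apply Lemma 9, then convexity, homogeneity and data processing:

$$\int(\gamma^{-1}+b)\,\Phi(h')\,d\mu^\star+\mathcal I(\nu')\le\mathcal D(A|B)\le\gamma^{-1}\mathcal D(\nu|\mu^\star)+\int b\,\Phi(h')\,d\mu^\star.$$

The last integral is finite. Cancelling it gives (4).

For a general $\nu=h\pi$, let $h_N$ be $h$ clipped to $[1/N,N]$. Then $\Phi(h_N)\le\Phi(h)$, because $\Phi$ is convex and minimal at $1$. Also $(h_N\pi)P\to\nu P$ in $L^1$. Apply the bounded case to $h_N\pi$ and let $N\to\infty$. Fatou's lemma for $\mathcal D$ and lower semicontinuity of $\mathcal I$ conclude the proof. ∎

## C Proofs of Corollaries 2 and 3

In the $\chi^2$ case, the Poincaré inequality gives $\mathcal I\ge2\chi^2/C_P$. In the KL case, (3) gives $\mathcal I\ge2\alpha\,\mathrm{KL}$. Inserting these in (4) and iterating gives both rates. The Wasserstein bound is the other half of (3).

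For the finite sum, let $\Gamma_i=\sum_jc_{ij}$. To test for term $i$, draw $j$ with probability $c_{ij}/\Gamma_i$ and return

$$D(x,i)=\Gamma_i\,p(x,j)\,\langle a_i,a_j\rangle/c_{ij}.$$

Assumptions 2 and 3 hold with $M(x,i)=\Gamma_i$ and $r=2\Gamma$. Step 1 draws $i$ with probability $\Gamma_i/\Gamma$ and keeps it with probability $|p(y,i)|$, so it inspects one term. The iteration bound follows from $\log(1+u)\ge u/(1+u)$. ∎

## D Proof of Corollary 4

**The assumptions.** Set

$$m_v(x)=c_v+\frac{|x_v-Y_v|}{\sigma^2},\qquad r_v(x)=4c_v^2+\frac{4(x_v-Y_v)^2}{\sigma^4}\ge2m_v(x)^2,$$

so that $r=\sum_vr_v$. This function is $\mu^\star$-integrable.

In case (b), use coordinate lines. The slope $p(x,(\xi,v))$ is $(x_v-Y_v)/\sigma^2$ plus the $v$-th coordinate of a subgradient of $g(\cdot,\xi)$. A test is the same quantity with a fresh $\xi$. Both are bounded by $M=m_v$, so the assumptions hold.

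In case (a), treat each $(x_v-Y_v)^2/(2\sigma^2)$ as one more ridge term, with direction $e_v$. Define a *draw at $v$* as follows:

- With probability $|x_v-Y_v|/(\sigma^2m_v)$, select the quadratic term at $v$.
- With probability $|a_{iv}|/m_v$, propose term $i$, and select it with probability $|p(x,i)|$.
- In all other cases, select nothing.

Each term $j$ is thus selected with probability $|a_{jv}p(x,j)|/m_v$.

Set $M(x,s)=\sum_v|a_{sv}|m_v(x)$. A test picks $v$ with probability $|a_{sv}|m_v/M$ and makes a draw at $v$. It returns $M\operatorname{sign}(a_{sv}a_{jv}p(x,j))$ if $j$ is selected, and zero otherwise. Its mean is $\langle a_s,\nabla U(x)\rangle$. Finally,

$$2\sum_sM(x,s)|p(x,s)|=2\sum_vm_v\sum_s|a_{sv}p(x,s)|\le2\sum_vm_v^2\le r.$$

**Rate and number of calls.** By (3) with $\alpha=\sigma^{-2}$,

$$\mathrm{KL}(\mu_{y^0}|\mu^\star)\le\tfrac{\sigma^2}2\,\mathbb E\|\nabla G(y^0)\|^2\le\sigma^2S/2.$$

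Corollary 3 gives the stated rate, and also $W(\mu_{y^k},\mu^\star)\le\sigma^2\sqrt S$ for all $k\geq 0$. By the triangle inequality through $\mu^\star$ and $\mu_{y^0}$,

$$\big(\mathbb E\|y^k-Y\|^2\big)^{1/2}\le2\sigma^2\sqrt S+\sigma\sqrt d.$$

Hence $\gamma\,\mathbb E\,r(y^k)\le4\sigma^2S+4(8\sigma^2S+2d)=8d+36\sigma^2S$.

**Simulating the clocks.** Give each coordinate its own clock of rate $r_v$. In case (a), when $v$ rings, make a draw at $v$ with probability $2m_v^2/r_v$. Term $s$ is then selected at total rate

$$\sum_v2m_v|a_{sv}p(x,s)|=2M(x,s)|p(x,s)|,$$

which is the rate that Step 1 requires.

Let $\omega=2/\sigma^2$, and let $x_v-Y_v$ start at $u$. By Mehler's formula for $\partial^2-\omega^2z^2$ [9], the clock has not rung by time $t$ with probability

$$e^{-4c_v^2t}\cdot\cosh(2\omega t)^{-1/2}\cdot\exp\big(-\tfrac12\omega u^2\tanh(2\omega t)\big).$$

Conditionally on this event, $x_v-Y_v$ has law

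$$N\big(\bar u,\ \tanh(2\omega t)/\omega\big),\qquad \bar u=u/\cosh(2\omega t).\tag{8}$$

Each of the three factors is an explicitly invertible survival function, the last with an atom at infinity. So the ring time is the minimum of three independent variables, each sampled by inversion.

Given a ring at time $t$, the position has law (8) reweighted by $4c_v^2+\omega^2z^2$. Sample it by rejection, using the larger weight $4c_v^2+2\omega^2\bar u^2+2\omega^2(z-\bar u)^2$. The proposal is a mixture of a Gaussian and a shifted, scaled, symmetrized $\chi_3$ law. The acceptance probability is at least $1/2$.

**Operation count.** We use the event-queue implementation of local rejection-free samplers [17, 5]. Store the ring times in a heap, and sample a coordinate only when it is read. If it is read before its ring, the history depends on its ring time only through the event that the ring has not yet occurred. We may therefore sample it from (8), discard its ring time, and draw a new one after the current call.

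A call reads $\mathcal O(\ell)$ coordinates on average, at a cost of $\mathcal O(\log(2d))$ each. Terms are proposed in constant time from precomputed alias tables. The intensity in Step 4 is piecewise affine with at most $\ell+1$ pieces, so its points are sampled by inversion. Reading all coordinates at the end of an iteration costs $\mathcal O(d\log(2d))$. This gives the stated bound. ∎

## E Proof of Proposition 5

If $\tau\ge\tau_0>0$ is admissible, then $\pi$ is a convolution with $N(0,2\tau_0I)$. It is therefore smooth and positive, which proves claim 1.

Suppose that $\gamma\operatorname{Lip}(U)^2\le1$. Since $\Delta U$ is a nonnegative measure, so is

$$\pi-\gamma\Delta\pi=\pi\,\big(1-\gamma\|\nabla U\|^2+\gamma\Delta U\big).$$

Testing against $\varrho_N$ shows that it has mass one. Its Fourier transform is $(1+\gamma\|\omega\|^2)\hat\pi(\omega)$, and $\sqrt{2\tau}W$ has characteristic function $(1+\gamma\|\omega\|^2)^{-1}$. So $\tau$ is admissible.

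Conversely, let $\tau$ be admissible, let $w$ be a subgradient of $U$ at some point, and let $0<t<1$. Then

$$U(x)-t\langle w,x\rangle\ge(1-t)U(x)-\text{const}.$$

A convex $U$ with $e^{-U}$ integrable grows at least linearly. Hence $\int e^{t\langle w,x\rangle}d\mu^\star<\infty$. By independence, $\mathbb Ee^{\tau t^2\|w\|^2}<\infty$, that is, $\gamma t^2\|w\|^2<1$. Letting $t\to1$ gives $\gamma\|w\|^2\le1$. ∎

## F Proof of Proposition 6

Suppose that $\mu^\star$ is preserved. Taking Fourier transforms gives $\pi J=\pi-\gamma\Delta\pi$. By mollification and truncation, every bounded Lipschitz $f$ then satisfies

$$\int(Jf-f)\,d\mu^\star=-\gamma\int\langle\nabla f,\nabla U\rangle\,d\mu^\star.\tag{9}$$

We choose an $f$ that is constant along the gradient flow of $U$ but decreases under its proximal steps. Let $\psi(u)=1+u/\sqrt{1+u^2}$ for $u\ge0$, so that $\partial_1U=\operatorname{sign}(x_1)\psi(|x_1|)$. Define

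$$H(t)=\int_0^{|t|}\frac{du}{\psi(u)},\qquad f(x)=\tanh\big((|x_2|-H(x_1))_+\big).$$

Then $\langle\nabla f,\nabla U\rangle=0$ almost everywhere. For $y\sim\mu^\star$ and $z\sim J(y,\cdot)$, (9) gives $\mathbb Ef(z)=\mathbb Ef(y)$.

Let $y_1\ne0$ and $z=\operatorname{prox}_{\eta U}(y)$ with $0<\eta<\infty$. The optimality conditions give

$$|z_2|=(|y_2|-\eta)_+,\qquad0<|y_1|-|z_1|\le\eta\,\psi(|z_1|).$$

Since $\psi$ is strictly increasing, $H(y_1)-H(z_1)<\eta$. If $f(z)>0$, then $z_2\neq0$, and so

$$|z_2|-H(z_1)=|y_2|-\eta-H(z_1)<|y_2|-H(y_1).$$

Thus either $f(z)=0$ or $f(z)<f(y)$. This also holds for $\eta=\infty$, where $z=0$.

It follows that $f(z)\le f(y)$ almost surely, and equality of the means gives $f(z)=f(y)$ almost surely. So, almost surely, either $z=y$ or both points lie outside the nonempty open set $O=\{f>0\}$. Hence $\pi J=\pi$ on $O$, which means $\Delta\pi=0$ on $O$.

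But $x_2\neq0$ on $O$, so on $O\cap\{x_1\ne0\}$ we have

$$\Delta\pi/\pi=\psi(|x_1|)^2+1-\psi'(|x_1|)\ge1.$$

This is a contradiction. ∎
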